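\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{The Price of Learning the Laplacian in Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dirichlet energy regularization completes a matrix by using graphs of similar rows and similar columns. These graphs are rarely known, and adaptive methods learn them from the incomplete matrix itself. This paper determines how many entries that costs when the rows and columns have bounded intrinsic (doubling) dimension and their differences are not concentrated on a few coordinates. Suppose that every row and column of an $n\times n$ matrix has $n/K$ neighbors within distance $\eps$. We give a polynomial-time algorithm that learns both graphs from coarse to fine scales and recovers every entry to accuracy $O(\eps)$ from $\widetilde O(n\sqrt K+K^2)$ random entries. Identifying a general rank-$K$ matrix takes order $nK$ entries, and direct comparison of rows takes $n^{3/2}$. The guarantee allows unknown non-uniform sampling, and its entrywise form allows missing patches. Both terms are sharp up to logarithms: $K^2$ entries are necessary for all estimators, and $n\sqrt K$ for all low-degree estimators. In this sense the Laplacians can be learned at no extra cost exactly when the sample size exceeds $n^{4/3}$. A version for noisy data improves on singular value thresholding for non-degenerate H\"older latent variable models.
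\end{abstract}

\section{Introduction}
Many data matrices have high rank although their rows lie on a set of low intrinsic dimension. Such matrices are self-similar: each row has close relatives, and so does each column. If graphs of these relatives are given, a missing entry can be read off from nearby observed ones. Li, Sun, Wang and Zhang's predecessors in this area mostly fixed the graphs beforehand, whereas the Adaptive and Implicit Regularization (AIR) of \cite{air} learns the two graph Laplacians while it completes the matrix. In the experiments of \cite{air}, the learned graphs pass from large scales to small ones, outperform fixed graphs, and tolerate non-uniform missing patterns. The analysis there concerns training dynamics. It leaves open whether the right graphs can be learned, and from how many entries.

This paper answers that question. Consider an $n\times n$ matrix at the resolution where each row and column has $n/K$ close neighbors. With known graphs, about $K^2$ entries are needed. We prove that a coarse-to-fine algorithm learns all row distances above this resolution, up to a constant factor, from about $n\sqrt K$ entries (Theorem~\ref{thm:metric}). At this sample size most pairs of rows have no observed column in common. The learned graphs complete the matrix essentially as well as the true ones, entry by entry (Theorem~\ref{thm:complete}). In particular, self-similar matrices of rank $K$ can be recovered exactly from polynomially fewer entries than the rank-$K$ model has degrees of freedom. The additional cost $n\sqrt K$ cannot be reduced by low-degree estimators (Theorem~\ref{thm:lower}), and the method extends to noisy entries (Theorem~\ref{thm:noise}). Like AIR, our algorithm combines a learned Dirichlet energy with a low-rank prior. It uses a sequence of convex programs, and we make no claim about gradient descent on the AIR objective.

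Section~\ref{sec:prelim} reviews earlier work, and Section~\ref{sec:method} describes the model and the algorithm. The four theorems are in Section~\ref{sec:theory}. Section~\ref{sec:latent} applies them to latent variable models, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Preliminary}\label{sec:prelim}
\subsection{Related works}
\subsubsection{Low-rank matrix completion}
Nuclear norm minimization \cite{cr} and matrix factorization \cite{arora,cly} exploit the rank of the matrix. No method can identify a generic $n\times n$ matrix of rank $K$ from fewer than $K(2n-K)$ entries. For matrices with $K\times K$ constant blocks, exhaustive least squares needs only about $K^2+n\log K$ entries for small mean squared error \cite{gao}. There is low-degree evidence that efficient algorithms cannot match exhaustive search for general block models or H\"older graphons \cite{luo}. The hard instances have many mutually equidistant rows, so their intrinsic dimension is unbounded.

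\subsubsection{Dirichlet energy with fixed and learned Laplacians}
Completion with given graphs is studied in \cite{kalofolias,rao}. Gavish and Coifman \cite{gavish} organize rows and columns by partition trees and give sampling results once suitable trees are available. Mishne, Chi and Coifman \cite{mishne} learn multi-scale row and column metrics from incomplete data, and AIR \cite{air} learns the Laplacians by gradient descent. These works do not bound the number of random entries needed to find the geometry. Shi and Mishne \cite{shi} prove consistency of product graph learning in a different setting, where the signals are drawn from a Gaussian model.

\subsubsection{Nearest neighbors and latent variable models}
Nearest neighbor methods compare two rows on their commonly observed columns \cite{lssy,tsnn}. This requires a sampling rate $p\gg n^{-1/2}$. For example, the error bound of \cite[Theorem 1]{tsnn} contains a term of order $1/(p\sqrt n)$. Borgs, Chayes, Shah and Yu \cite{borgs} pass this barrier for matrices of constant rank. Singular value thresholding also works below it, with mean squared error $(np)^{-2\alpha/(2\alpha+q)}$ for $\alpha$-H\"older functions of $q$-dimensional latent variables \cite{xu}.

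\subsubsection{Tools used in this paper}
Several ingredients come from elsewhere. A semidefinite program followed by a matching-based cleanup is used for semi-random independent sets in \cite{fk}. Our analysis of the convex programs is in the style of \cite{gv}, and the program for noisy data is a variant of the relaxation in \cite{pw}. Estimating a Gram matrix from rare co-observations is the basis of one-sided completion \cite{clv,zznl}. Coarse-to-fine refinement is standard for search in doubling metrics \cite{kl} and has been used for isotonic matrices \cite{lm,pcv}. The test in Appendix~\ref{app:noise} adapts a statistic of \cite{zlz}. The lower bound uses even covers \cite{fko} and the connection between completion and parity problems \cite{bm}, in the low-degree framework of \cite{sw}.

\subsection{Do we need to know the graphs in advance?}
At sampling rate $p$, two rows share an observed column with probability about $np^2$. In a set of $k$ rows, each row is therefore compared with about $knp^2$ others. Splitting all rows into $K$ classes at once is a problem of rank $K$. If the intrinsic dimension is bounded, however, halving the diameter of one neighborhood is a problem of bounded rank. For that, polylogarithmically many comparisons per row should suffice. The differences between the rows also shrink with the neighborhood, so fine scales are no harder than coarse ones. Refinement should thus continue until $knp^2\approx1$. With $k=n/K$ this gives $n^2p\approx n\sqrt K$. We will prove that this count is correct.

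\subsection{Notations}
Rows of $M\in\R^{m\times n}$ are usually indexed by $i,j,l$ and columns by $a,b$. We write $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral, nuclear, Frobenius and maximum entry norms, and $|\cdot|$ for the Euclidean norm of a vector. The row distance is
\[
\rho(i,j)=\max_a|M_{ia}-M_{ja}|.
\]
Its closed balls are $B(i,r)$, and $r_k(i)=\min\{r:|B(i,r)|\ge k\}$. The corresponding quantities for columns are $\rho'$, $B'$ and $r'_k$. The symbol $\widetilde O$ hides logarithmic factors and constants that depend on the fixed model parameters.

\section{Coarse-to-Fine Laplacian Learning}\label{sec:method}
\subsection{Self-similarity and intrinsic dimension}
The matrix $M$ is fixed. Each entry $(i,a)$ is observed independently with an unknown probability $P_{ia}\in[0,1]$, which may depend on $M$. Let $\omega_{ia}$ be its indicator and $\Omega$ the set of observed positions. We are given parameters $d\ge1$, $\kappa,\beta,p\in(0,1]$ and $0<\eps\le R$, where $R\ge\max M-\min M$.

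\begin{assump}[Intrinsic dimension]\label{as:dim}
For every $r\ge\eps$, every set of rows of diameter at most $2r$ is a union of at most $2^d$ sets of diameter at most $r$.
\end{assump}

\begin{assump}[Visibility]\label{as:vis}
Call a column $a$ a \emph{witness} for $(i,j)$ if $P_{ia},P_{ja}\ge p$ and $|M_{ia}-M_{ja}|\ge\kappa\rho(i,j)$. Every pair with $\rho(i,j)\ge\eps$ has at least $\beta n$ witnesses.
\end{assump}

Assumption~\ref{as:vis} plays the role of incoherence. It puts no upper bound on the probabilities, and it allows regions with $P_{ia}=0$, such as patches or textures, as long as enough witnesses remain. Nothing is assumed about the rank, the order of the rows, or distances below $\eps$. We set
\begin{equation}\label{eq:const}
\eta=\tfrac12(\kappa^5/640)^d,\qquad \lambda=20\log(2mnR/\eps),\qquad T=\lceil\lambda/\eta\rceil,\qquad \Lambda=\lceil C_0\beta^{-2}\eta^{-6}\lambda^3\rceil,
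\end{equation}
where $C_0$ is a large absolute constant. For fixed $d,\kappa,\beta$, the number $\Lambda$ is polylogarithmic.

\subsection{Learned Dirichlet energy at each scale}\label{sec:alg}
Assign each column independently and uniformly to one of $3T$ batches. Every round uses three new batches $\cB_1,\cB_2,\cB_3$. For $s=1,2,3$ define the observed gap
\[
g_s(j,l)=\max\{|M_{ja}-M_{la}|:a\in\cB_s,\ \omega_{ja}=\omega_{la}=1\},
\]
with $\max\emptyset=0$. Always $g_s\le\rho$.

Fix an integer $k$. The following procedure is run for each row $i$. It maintains a neighborhood $S$ and a scale $\delta$, starting from $S=[m]$ and $\delta=R$. In each round put
\[
w=\kappa^3\delta/40,\qquad \tau_1=\kappa w/2,\qquad \tau_0=\kappa\tau_1/2=\kappa^5\delta/160 .
\]
While $|S|\ge k$ and $\tau_0\ge\eps$, and for at most $T$ rounds, perform three steps.

\begin{enumerate}
\item \textbf{Learn a graph.} Draw a uniformly random $k$-subset $V$ of $S$. Find a feasible $A\in\R^{V\times V}$ with at least half the optimal value of
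\begin{equation}\label{eq:sdp}
\text{maximize }\sum_{j,l}A_{jl}\quad\text{subject to}\quad A\succeq0,\quad 0\le A_{jl}\le1,\quad \sum_{j,l}A_{jl}\,(g_1(j,l)-\tau_0)_+^2=0 .
\end{equation}
\item \textbf{Extract a core.} For each $j\in V$, prune the set $U_j=\{l:A_{jl}\ge\eta/2\}$ as follows. Scan its pairs in lexicographic order, and delete both members of a pair if both are still present and their gap $g_2$ exceeds $\tau_1$. Let $H$ be a largest pruned set.
\item \textbf{Shrink the neighborhood.} Let $h(l)=\max_{t\in H}g_3(l,t)$.
\begin{itemize}
\item If $h(i)>6w/\kappa$, remove from $S$ all $l$ with $h(l)\le2w$.
\item Otherwise remove from $S$ all $l$ with $h(l)>9w/\kappa^2$, and then halve $\delta$.
\end{itemize}
\end{enumerate}

A row $l$ receives the estimate $\hat\rho(i,l)=\delta$ at the moment of its removal. Rows that are never removed receive the final value of $\delta$.

The last constraint in \eqref{eq:sdp} says that a truncated, observed Dirichlet energy of the adjacency matrix $A$ vanishes. The objective rules out the trivial graph. Positive semidefiniteness gives $\|A\|_*=\tr A\le k$, which is the low-rank prior. The procedure solves at most $mT$ semidefinite programs of size $k$, so it runs in polynomial time.

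\subsection{Learned graphs for matrix completion}
Apply the same procedure to $M^\top$, with an integer $k'$, to obtain $\hat\rho'$. For each position $(i,a)$ let
\begin{equation}\label{eq:est}
\hat e_{ia}=\min_{(j,b)\in\Omega}\{\hat\rho(i,j)+\hat\rho'(a,b)\},
\end{equation}
and put $\widehat M_{ia}=M_{jb}$ for a minimizing pair $(j,b)$. The number $\hat e_{ia}$ will serve as an error bar.

\section{Theoretical Analysis}\label{sec:theory}
We show that (a) the learned distances are accurate at all scales, (b) they complete the matrix as well as the true distances do, (c) the sample size is optimal among low-degree estimators, and (d) the method tolerates noise.

\subsection{The learned graph is accurate at all scales}
\begin{thm}\label{thm:metric}
Let Assumptions~\ref{as:dim} and~\ref{as:vis} hold, and suppose that
\begin{equation}\label{eq:k}
\Lambda\le k\le\min\{m,n/\Lambda\},\qquad knp^2\ge\Lambda .
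\end{equation}
With probability at least $1-(mn)^{-2}$, for all rows $i$ and $j$,
\[
\rho(i,j)\ \le\ \hat\rho(i,j)\ \le\ 160\,\kappa^{-5}\max\{\rho(i,j),\,r_k(i),\,\eps\}.
\]
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:metric}.
\end{proof}

For any $s\ge k$, join row $i$ to the $s$ rows with smallest $\hat\rho(i,\cdot)$. By the theorem, each of these edges has length at most $160\kappa^{-5}\max\{r_s(i),\eps\}$. One run therefore gives approximate nearest neighbor graphs of all degrees $s\ge k$, and their resolution adapts to the local density of rows. With $k=m/K$, the sampling condition is $mnp\ge\sqrt{\Lambda mnK}$.

\subsection{Learned graphs compete with the true graphs}
Let $\Delta_{ia}=\min_{(j,b)\in\Omega}\{\rho(i,j)+\rho'(a,b)\}$. This is the benchmark for known graphs. Consider an oracle that is given $\rho,\rho'$ and is told that the matrix is $1$-Lipschitz for $\rho+\rho'$. It achieves error $\Delta_{ia}$ by copying the nearest observed entry. It cannot guarantee less, because $\Delta$ and $-\Delta$ are both $1$-Lipschitz and vanish on $\Omega$.

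\begin{thm}\label{thm:complete}
Suppose that $(M,P,k)$ and $(M^\top,P^\top,k')$ satisfy the hypotheses of Theorem~\ref{thm:metric}. With probability at least $1-2(mn)^{-2}$, for every position $(i,a)$, including those with $P_{ia}=0$,
\[
|\widehat M_{ia}-M_{ia}|\ \le\ \hat e_{ia}\ \le\ 160\,\kappa^{-5}\bigl(\Delta_{ia}+r_k(i)+r'_{k'}(a)+2\eps\bigr).
\]
\end{thm}
\begin{proof}
For the minimizer $(j,b)$ in \eqref{eq:est}, the lower bound in Theorem~\ref{thm:metric} gives
\begin{equation}\label{eq:bar}
|M_{jb}-M_{ia}|\le\rho(i,j)+\rho'(a,b)\le\hat e_{ia}.
\end{equation}
For the second inequality, evaluate \eqref{eq:est} at the pair that attains $\Delta_{ia}$ and use the upper bound in Theorem~\ref{thm:metric}.
\end{proof}

\begin{cor}\label{cor:main}
Let $m=n$ and $P_{ia}\ge p$ for all $(i,a)$. Suppose that the rows and the columns satisfy Assumptions~\ref{as:dim} and~\ref{as:vis}, and that all balls $B(i,\eps)$ and $B'(a,\eps)$ have at least $n/K$ elements. If
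\[
n^2p\ \ge\ \Lambda^2\bigl(n\sqrt K+K^2\bigr),
\]
then the choice $k=k'=\lfloor n/\max\{K,\Lambda\}\rfloor$ gives $\|\widehat M-M\|_{\max}\le960\kappa^{-5}\eps$ with probability at least $1-1/n$. If unequal rows, and unequal columns, are more than $960\kappa^{-5}\eps$ apart, then $\widehat M=M$ on the same event.
\end{cor}
\begin{proof}
Since $p\le1\le K$, the hypothesis gives $K\le n/\Lambda$ and $n\ge\Lambda^2$. Hence $\Lambda\le k\le n/\Lambda$. Also $k\ge n/(2K\Lambda)$, so $knp^2\ge\Lambda^3/2\ge\Lambda$. Thus \eqref{eq:k} holds, and $r_k(i),r'_k(a)\le\eps$. The set $B(i,\eps)\times B'(a,\eps)$ misses $\Omega$ with probability at most $\exp(-pn^2/K^2)\le e^{-\Lambda^2}$. Outside these events all $\Delta_{ia}\le2\eps$, and Theorem~\ref{thm:complete} gives $\hat e_{ia}\le960\kappa^{-5}\eps$. Under the separation condition, \eqref{eq:bar} forces $\rho(i,j)=\rho'(a,b)=0$.
\end{proof}

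The matrices recovered exactly can have rank $K$. An example is $M_{ia}=4(I(i)+J(a))+F_{I(i)J(a)}$, with unknown balanced labels $I(i),J(a)\in[K]$ and a generic $F\in[-1,1]^{K\times K}$. For $K=n^{2/3}$ the corollary uses $\widetilde O(n^{4/3})$ entries, while the rank-$K$ model has order $n^{5/3}$ degrees of freedom.

\subsection{Both terms of the sample size are necessary}
Let $K$ divide $n$. Split the rows and the columns into $K$ known groups of equal size, with labels $I(i),J(a)\in[K]$. A \emph{block} is the product of a row group and a column group. For $s=1,2,3$ draw independent uniform signs $u_i^s$, $v_a^s$, $z^s_{IJ}$, and put
\begin{equation}\label{eq:hard}
x^s_{ia}=u^s_i\,v^s_a\,z^s_{I(i)J(a)},\qquad M_{ia}=4\bigl(I(i)+J(a)\bigr)+\operatorname{sign}(x^1_{ia}+x^2_{ia}+x^3_{ia}).
\end{equation}
We use a majority of three parities because a single noiseless parity could be learned by Gaussian elimination.

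An estimator has \emph{degree $D$} if, for each $\Omega$, it is a sum of functions that each depend on at most $D$ observed values. This includes all polynomials of degree $D$ whose coefficients depend arbitrarily on $\Omega$.

\begin{thm}\label{thm:lower}
Let $M$ be drawn from \eqref{eq:hard}, let $P_{ia}=p$ everywhere, and put $N=n^2p$. Fix a position $e_0$.
\begin{enumerate}
\item[(i)] If $K\le n/(C\log n)$ for a large absolute constant $C$, then with probability at least $1-1/n$ the matrix satisfies the structural and separation hypotheses of Corollary~\ref{cor:main}, with $d=4$, $\kappa=\beta=1/3$, $\eps=10^{-6}$, $R=8K$, and $16K$ in place of $K$.
\item[(ii)] If $N\le n\sqrt{K/(2D+2)}$, every estimator of degree $D$ satisfies $\E(\widehat M_{e_0}-M_{e_0})^2\ge1-8p$.
\item[(iii)] Every estimator, even one that is given all $u^s_i$ and $v^s_a$, satisfies $\E(\widehat M_{e_0}-M_{e_0})^2\ge1-N/K^2$.
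\end{enumerate}
\end{thm}
\begin{proof}
(i) Rows in groups $I\ne I'$ differ in every column by an amount between $4|I-I'|-2$ and $4|I-I'|+2$. So every column is a witness for them. Two rows in one group are equal if their triples $(u^1,u^2,u^3)$ agree. Otherwise, given $u$ and $z$, they differ by $2$ in each column independently with probability at least $1/2$. By Chernoff bounds, with the stated probability every such pair differs in at least $n/3$ columns, every triple occurs at least $n/(16K)$ times in every group, and the same holds for $M^\top$. Unequal rows are at least $2>960\cdot3^5\cdot10^{-6}$ apart.

A set of diameter at most $2r$ lies in at most $(r+3)/2$ consecutive groups. If $r<2$, it has at most $16$ distinct rows. If $r\ge2$, any $g=\lfloor(r+2)/4\rfloor\ge1$ consecutive groups have diameter at most $r$, and $(r+3)/2\le16g$. This proves Assumption~\ref{as:dim}.

(ii) Call a set of positions \emph{even} if it meets every row, every column and every block an even number of times. Call $\Omega$ \emph{good} if $e_0\notin\Omega$ and no even subset of $\Omega\cup\{e_0\}$ of size at most $D+1$ contains $e_0$.

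Let $\Omega$ be good, and let $F\subset\Omega$ have at most $D$ elements. The monomial $x^s_{e_0}$ is not a product of monomials $x^s_e$ with $e\in F$. By linear algebra over $\mathbb F_2$, it is independent of $(x^s_e)_{e\in F}$. The three values of $s$ are independent, so the sign term of $M_{e_0}$ is a uniform sign independent of $(M_e)_{e\in F}$. It is therefore uncorrelated with every estimator of degree $D$, and the mean squared error given $\Omega$ is at least $1$. It remains to show that $\Omega$ is good with probability at least $1-8p$.

We count the sets of size $2h$ that are minimal among even sets containing $e_0$. Such a set can be listed in $(2h-1)!$ ways with $e_0$ first. For each list, choose three perfect matchings of its $2h$ indices, pairing positions in the same row, the same column and the same block, respectively. Their union is connected, since the component of $e_0$ is itself even.

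Conversely, fix three matchings with connected union. The label $I$ is constant on each component of the union of the row and block matchings. The label $J$ is constant on each component of the union of the column and block matchings. Take these two families of components as vertices, and let each of the $h$ block pairs join the two components that contain it. The resulting multigraph is connected, so it has at most $h+1$ vertices. Two of their labels are fixed by $e_0$, which leaves at most $K^{h-1}$ choices of labels. Each of the $h-1$ row pairs and $h-1$ column pairs avoiding $e_0$ then has $n/K$ choices inside its group. Hence the number of minimal sets is at most
\[
\frac{((2h-1)!!)^3}{(2h-1)!}\Bigl(\frac{n^2}{K}\Bigr)^{h-1}\le2h\Bigl(\frac{2hn^2}{K}\Bigr)^{h-1},
\]
where we used $((2h-1)!!)^2\le(2h)!$ and $(2h-1)!!\le(2h)^{h-1}$. Each such set lies in $\Omega\cup\{e_0\}$ with probability $p^{2h-1}$. There is no even set of size two, so the term $h=1$ can account for the event $e_0\in\Omega$. Since $(D+1)n^2p^2\le K/2$, the probability that $\Omega$ is not good is at most
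\[
p\sum_{h\ge1}2h\,2^{-(h-1)}=8p .
\]

(iii) The block of $e_0$ misses $\Omega$ with probability at least $1-pn^2/K^2$. In that case its three signs $z^s_{IJ}$ are independent of the data and of $u,v$.
\end{proof}

Error $1$ is achieved without any data. So if $N\le n^{1-c}\sqrt K$ for some $c>0$, estimators of degree below $n^{2c}/2-1$ gain essentially nothing. This obstruction is computational. The family \eqref{eq:hard} has at most $2^{3(2n+K^2)}$ members, so a union bound shows that any member consistent with the data is wrong in only a fraction $O((n+K^2)/N)$ of the entries, with high probability. The term $n\sqrt K$ is dominated by the known-graph cost $K^2$ exactly when $K\ge n^{2/3}$, that is, when $K^2\ge n^{4/3}$.

\subsection{Coarse-to-fine learning tolerates noise}
Let $m=n$, and let $P_{ia}=p$ be known. At each observed position we now see an independent random variable $Y_{ia}\in[0,1]$ with mean $M_{ia}$. This includes binary data. The variances are unknown. In this setting we use the distance
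\[
\rho_2(i,j)=n^{-1/2}|M_{i,:}-M_{j,:}|,
\]
and no visibility assumption is needed.

\begin{assump}\label{as:noise}
For some $\eps\le1$, the balls of $\rho_2$ satisfy $|B(i,\eps)|\ge n/K$ and $|B(i,2r)|\le2^d|B(i,r)|$ for all $i$ and all $r\ge\eps$. The same holds for the columns.
\end{assump}

\begin{thm}\label{thm:noise}
There are constants $C_1,C_2$ depending only on $d$, and a polynomial-time estimator using $d,\eps,p$, with the following property. If Assumption~\ref{as:noise} holds, $n\ge2$, and
\[
n^2p\ \ge\ C_1\,\eps^{-2}\bigl(n\sqrt K+K^2\bigr)\log^3n,
\]
then $n^{-2}\,\E\|\widehat M-M\|_F^2\le C_2\eps^2$.
\end{thm}
\begin{proof}
The estimator and the proof are given in Appendix~\ref{app:noise}.
\end{proof}

At each scale this estimator learns a Laplacian $L=I-A$ on a neighborhood of each row. It does so by minimizing an estimate of the Dirichlet energy $\tr(M^\top LM)$ under a nuclear norm constraint on $A$.

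\section{Results for Latent Variable Models}\label{sec:latent}
Let $M_{ia}=f(x_i,y_a)$, where the unobserved $x_1,\dots,x_n,y_1,\dots,y_n$ are independent and uniform on $[0,1]^q$. Suppose that $f$ takes values in $[0,1]$ and is $\alpha$-H\"older in each argument with constant $L_0$, where $\alpha\in(0,1]$. Call $f$ \emph{non-degenerate} if
\[
\|f(x,\cdot)-f(x',\cdot)\|_{L^2}\ge c_0|x-x'|^\alpha
\]
for all $x,x'$, and likewise in the second argument. For $\alpha=1$, examples are $|x-y|/\sqrt q$ and its small Lipschitz perturbations. We regard $q,\alpha,L_0,c_0$ as known constants.

\begin{cor}\label{cor:latent}
Let $f$ be non-degenerate, $P_{ia}=p$ and $N=n^2p$. There are polynomial-time estimators for which the following hold.
\begin{enumerate}
\item[(i)] Without noise, with high probability,
\[
\|\widehat M-M\|_{\max}=\widetilde O\bigl((n/N)^{2\alpha/q}+N^{-\alpha/(2q)}\bigr).
\]
\item[(ii)] With noise as in Theorem~\ref{thm:noise},
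\[
n^{-2}\,\E\|\widehat M-M\|_F^2=\widetilde O\bigl((n/N)^{4\alpha/(4\alpha+q)}+N^{-\alpha/(\alpha+q)}\bigr).
\]
\end{enumerate}
\end{cor}
\begin{proof}
Given $x_i\neq x_j$, the ratios $(M_{ia}-M_{ja})^2/|x_i-x_j|^{2\alpha}$ are independent over $a$, lie in $[0,L_0^2]$, and have mean at least $c_0^2$. By Hoeffding's inequality, their average is at least $c_0^2/2$ for all pairs, except with exponentially small probability. Then $\rho(i,j)$ and $\rho_2(i,j)$ are both within constant factors of $|x_i-x_j|^\alpha$, which gives Assumption~\ref{as:dim}. Moreover, a fraction at least $c_0^2/(4L_0^2)$ of the ratios are at least $c_0^2/4$. This gives Assumption~\ref{as:vis} with $\kappa=c_0/(2L_0)$ and $\beta=\kappa^2$.

By Chernoff bounds at dyadic radii, with probability $1-O(n^{-2})$ every Euclidean ball around an $x_i$ with radius $s\in[C(\log n/n)^{1/q},1]$ contains $\Theta(ns^q)$ of the points. The ball conditions of Corollary~\ref{cor:main} and Assumption~\ref{as:noise} follow with $K=C\eps^{-q/\alpha}$, provided $n/K\ge C\log n$. The sample size conditions imply this last inequality. Columns are treated in the same way. Solving the two sample size conditions for $\eps$ gives the rates, which are trivial if the solution exceeds $1$.
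\end{proof}

The second term in each bound is the classical optimal rate for an $\alpha$-H\"older function of $2q$ variables sampled at $N$ \emph{known} positions (see \cite{stone} for regression). Without noise it is reached once $N\ge n^{4/3}$. With noise it is reached once $N\ge n^{\frac43(1+\alpha/q)}$, which covers fully observed binary Lipschitz models in every dimension $q\ge2$. Table~\ref{tab:rates} compares the bounds in one case. The earlier bounds do not assume non-degeneracy.

\begin{table}[h]
\centering
\caption{Mean squared error bounds with noise, for $\alpha=1$ and $q=2$, up to logarithms.}\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Method & $N=n^{3/2}$ & $N=n^2$\\
\midrule
Two-sided nearest neighbors \cite[Theorem 1]{tsnn} & $1$ & $n^{-1/2}$\\
Singular value thresholding \cite{xu} & $n^{-1/4}$ & $n^{-1/2}$\\
Corollary~\ref{cor:latent} & $n^{-1/3}$ & $n^{-2/3}$\\
Known latent positions & $n^{-1/2}$ & $n^{-2/3}$\\
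\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
For matrices of bounded intrinsic dimension with visible differences, the similarity graphs can be learned efficiently from the incomplete matrix. Not knowing them adds $n\sqrt K$ entries to the $K^2$ that are needed anyway, and low-degree estimators cannot avoid this cost. The results have three limits. The constants grow at least exponentially with $d$, so the algorithms are not proposed for practical use. A low-degree bound is evidence of hardness, and does not cover all polynomial-time algorithms. We have also not shown that the factor $\eps^{-2}$ in front of $n\sqrt K$ in Theorem~\ref{thm:noise} is necessary. Whether a gradient method such as AIR can reach the same sample size remains open.

\appendix
\section{A Brief Review of Concentration Inequalities}
Let $X$ be a sum of independent indicators, or a hypergeometric variable \cite{hoeffding}. If $\E X\ge\mu$, then $\Pr(X\le\mu/2)\le e^{-\mu/8}$. If $\E X\le\mu$, then $\Pr(X\ge2\mu)\le e^{-\mu/3}$.

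Let $W_a$ be at most $n$ independent, centered, symmetric $s\times s$ random matrices with $\|\sum_a\E W_a^2\|\le v$. If $\|W_a\|\le U$ always, the matrix Bernstein inequality \cite[Theorem 1.4]{tropp} gives
\[
\Pr\Bigl(\Bigl\|\sum_aW_a\Bigr\|\ge t\Bigr)\le2s\exp\Bigl(-\frac{t^2}{2v+2Ut/3}\Bigr).
\]
We use the following truncated form.

\begin{lem}\label{lem:bern}
Suppose instead that $\|W_a\|\le U_0$ always and $\Pr(\|W_a\|>U)\le e^{-\lambda}$. With probability at least $1-(n+2s)e^{-\lambda}$,
\[
\Bigl\|\sum_aW_a\Bigr\|\le2\sqrt{v\lambda}+2U\lambda+nU_0e^{-\lambda}.
\]
\end{lem}
\begin{proof}
Put $W_a'=W_a1\{\|W_a\|\le U\}$. Then $\|\E W'_a\|\le U_0e^{-\lambda}$, $\|W_a'-\E W_a'\|\le2U$ and $\E(W_a'-\E W_a')^2\preceq\E W_a^2$. Apply the inequality above to $W'_a-\E W'_a$. Finally, $W'_a=W_a$ for all $a$ except with probability $ne^{-\lambda}$.
\end{proof}

\section{Proof of Theorem \ref{thm:metric}}\label{app:metric}
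Assumption~\ref{as:vis} remains true when $p$ is decreased, and the algorithm does not use $p$. We may therefore assume $knp^2=\Lambda$. Then \eqref{eq:k} gives $kp\le1$ and $np\ge\Lambda$. Put $\nu=\beta n/(6T)$. Since $T\le2\lambda/\eta$, for large $C_0$ we have
\begin{equation}\label{eq:nu}
\min\{\nu p,\ \nu kp^2\}\ \ge\ \frac{\beta\eta\Lambda}{12\lambda}\ \ge\ \frac{32\lambda}{\eta}.
\end{equation}
By a Chernoff bound, except with probability $3Tm^2e^{-\lambda}$, every pair at distance at least $\eps$ has at least $\nu$ witnesses in every batch. We condition on such an assignment of columns.

The first lemma shows that a row cannot hide its distance from a large set of rows. The set may depend on the observations of its own members.

\begin{lem}\label{lem:wit}
Fix a batch $\cB$ with gap function $g$, and a row $f$. Let $G\subset[m]\setminus\{f\}$ be determined by the random choices and observations other than $(\omega_{fa})_{a\in\cB}$. With probability at least $1-2e^{-\lambda}$ the following holds: if $|G|\ge\eta k/8$ and $\rho(f,l)\ge\eps$ for all $l\in G$, then $g(f,l)\ge\kappa\rho(f,l)$ for some $l\in G$.
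\end{lem}
\begin{proof}
Let $k_0=\lceil\eta k/8\rceil\le k$. Fix a set $G'$ of $k_0$ rows at distance at least $\eps$ from $f$. For $a\in\cB$, let $c_a$ be the number of $l\in G'$ such that $a$ is a witness for $(f,l)$. Call $a$ \emph{useful} for $G'$ if $\omega_{la}=1$ for one of these $l$. These events are independent over $a$. Each has probability at least $1-(1-p)^{c_a}\ge c_ap/2$, because $c_ap\le kp\le1$. Since $\sum_ac_a\ge k_0\nu$, there are at least $k_0\nu p/4$ useful columns, except with probability $e^{-k_0\nu p/16}$. By \eqref{eq:nu}, this holds for all the at most $m^{k_0}$ sets $G'$, except with probability $e^{-\lambda}$.

This event does not involve row $f$. Condition on everything except $(\omega_{fa})_{a\in\cB}$, and let $G'$ consist of the first $k_0$ elements of $G$. Each useful column has $P_{fa}\ge p$. Row $f$ misses all of them with probability at most $e^{-k_0\nu p^2/4}\le e^{-\lambda}$. If it is observed in one of them, the conclusion holds.
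\end{proof}

Now fix a row $i$ and a round, and condition on the earlier rounds. The three new batches are independent of them. Suppose inductively that
\begin{equation}\label{eq:inv}
i\in S\subset B(i,\delta).
\end{equation}
During a round we have $w/2\ge\tau_1/2\ge\tau_0\ge\eps$.

\begin{lem}\label{lem:sdp}
With probability at least $1-(n+2k)e^{-\lambda}$, the matrix $A$ of Step 1 satisfies
\[
\sum_{j,l}A_{jl}\ge\eta k^2,\qquad \sum_{\rho(j,l)>\tau_1/2}A_{jl}\le\frac{\eta^2k^2}{16}.
\]
\end{lem}
\begin{proof}
Condition on $V$, which has diameter at most $2\delta$. Apply Assumption~\ref{as:dim} at the radii $2^s\tau_0$ for $0\le s<\lceil\log_2(2\delta/\tau_0)\rceil$. This partitions $V$ into at most $(4\delta/\tau_0)^d=1/(2\eta)$ parts of diameter at most $\tau_0$. The indicator matrix of lying in the same part is feasible for \eqref{eq:sdp}. By Cauchy--Schwarz its value is at least $2\eta k^2$. This proves the first inequality.

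For the analysis only, thin the observations to independent indicators $\omega'_{ja}\le\omega_{ja}$ that have mean $p$ if $P_{ja}\ge p$ and vanish otherwise. For $j,l\in V$ put
\[
Z^a_{jl}=\omega'_{ja}\omega'_{la}\,1\{|M_{ja}-M_{la}|>\tau_0\},\qquad Z=\sum_{a\in\cB_1}Z^a .
\]
Feasibility gives $\langle A,Z\rangle=0$. If $\rho(j,l)>\tau_1/2=\tau_0/\kappa$, every witness in $\cB_1$ contributes $p^2$ to $\E Z_{jl}$. Since $A$ has nonnegative entries and $\|A\|_*\le k$,
\begin{equation}\label{eq:far}
\nu p^2\sum_{\rho(j,l)>\tau_1/2}A_{jl}\ \le\ \langle A,\E Z-Z\rangle\ \le\ k\|Z-\E Z\| .
\end{equation}
The matrix $Z^a$ has zero diagonal. Hence $\E(Z^a)^2$ is symmetric and entrywise nonnegative, with row sums at most $kp^2+k^2p^3\le2kp^2$. The variance parameter of $Z-\E Z$ is thus at most $2nkp^2=2\Lambda$. Also $\|Z^a\|\le\sum_{j\in V}\omega'_{ja}$. This sum has mean at most $1$, so it exceeds $\lambda$ with probability at most $(e/\lambda)^\lambda\le e^{-\lambda}$.

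Apply Lemma~\ref{lem:bern} with $U=\lambda+1$ and $U_0=k+1$. As $\Lambda\ge\lambda^3$, it gives $\|Z-\E Z\|\le C\sqrt{\Lambda\lambda}$ for an absolute constant $C$. By \eqref{eq:far} and \eqref{eq:nu},
\[
\frac1{k^2}\sum_{\rho(j,l)>\tau_1/2}A_{jl}\le\frac{C\sqrt{\Lambda\lambda}}{\nu kp^2}\le\frac{12C\lambda^{3/2}}{\beta\eta\sqrt\Lambda}\le\frac{12C\eta^2}{\sqrt{C_0}} .
\]
This is at most $\eta^2/16$ for large $C_0$.
\end{proof}

Lemma~\ref{lem:sdp} controls only an average. Pruning turns it into a statement about every member of the core, which keeps errors from accumulating across scales.

\begin{lem}\label{lem:core}
Suppose the conclusion of Lemma~\ref{lem:sdp} holds. Outside a further event of probability $(2k^2+m)e^{-\lambda}$, we have $|H|\ge\eta k/4$, the diameter of $H$ is at most $w$, and $|B(t,w)\cap S|\ge\eta|S|/8$ for all $t\in H$.
\end{lem}
\begin{proof}
Entries of $A$ below $\eta/2$ sum to at most $\eta k^2/2$, and all entries are at most $1$. Hence $\sum_j|U_j|\ge\eta k^2/2$. Let $F_j=\{l\in U_j:\rho(j,l)>\tau_1/2\}$. Lemma~\ref{lem:sdp} gives $\sum_j|F_j|\le\eta k^2/8$. Two members of $U_j\setminus F_j$ are within $\tau_1$ of each other, so every deleted pair contains a member of $F_j$. The $k$ pruned sets therefore have total size at least $\sum_j(|U_j|-2|F_j|)\ge\eta k^2/4$. Thus $|H|\ge\eta k/4$.

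For $j,f\in V$, let $H_{j,f}$ be the result of pruning $U_j\setminus\{f\}$, and put
\[
G_{j,f}=\{l\in H_{j,f}:\rho(f,l)>w/2\}.
\]
This set does not depend on the observations of row $f$ in $\cB_2$. Apply Lemma~\ref{lem:wit} to all $k^2$ such sets. Suppose that $H$ comes from $U_j$ and that $f\in H$. Since $f$ took part in no deletion, the prunings of $U_j$ and $U_j\setminus\{f\}$ delete the same pairs. So $H=H_{j,f}\cup\{f\}$. For every $l\in G_{j,f}$ both $f$ and $l$ survive, and hence
\[
g_2(f,l)\le\tau_1=\kappa w/2<\kappa\rho(f,l).
\]
Lemma~\ref{lem:wit} now forces $|G_{j,f}|<\eta k/8\le|H|/2$. Thus $B(f,w/2)$ contains more than half of $H$ for each $f\in H$. Any two of these balls intersect, so $H$ has diameter at most $w$.

Finally, fix $t\in S$ with $|B(t,w)\cap S|<\eta|S|/8$. The probability that $|B(t,w)\cap V|\ge\eta k/4$ is at most $e^{-\eta k/24}\le e^{-\lambda}$. Exclude these at most $m$ events. For $t\in H$ we have $H\subset B(t,w)\cap V$, which gives the last claim.
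\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
Let $\phi(l)=\max_{t\in H}\rho(l,t)$. This function is $1$-Lipschitz. We claim that, except with probability $2me^{-\lambda}$,
\begin{equation}\label{eq:test}
h(l)\le\phi(l)\le h(l)/\kappa+2w\qquad\text{for all }l\in S .
\end{equation}
Only the upper bound with $\phi(l)>2w$ needs proof. In that case $l\notin H$, and $\rho(l,t)\ge\phi(l)-w>\eps$ for all $t\in H$. The core does not depend on $\cB_3$. So Lemma~\ref{lem:wit} gives $h(l)\ge\kappa(\phi(l)-w)$, which proves the claim.

Consider the first case of Step 3, where $\phi(i)\ge h(i)>6w/\kappa$. A removed row $l$ has $\phi(l)\le4w/\kappa$ by \eqref{eq:test}, so $\rho(i,l)>w$. For $t\in H$, every $l\in B(t,w)\cap S$ has $h(l)\le\phi(l)\le2w$ and is removed. By Lemma~\ref{lem:core}, $|S|$ is multiplied by at most $1-\eta/8$.

In the second case $\phi(i)\le8w/\kappa^2$. A removed row has $\phi(l)>9w/\kappa^2$, so again $\rho(i,l)>w$. A retained row has $\phi(l)\le11w/\kappa^3$, so
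\[
\rho(i,l)\le\phi(i)+\phi(l)\le19w/\kappa^3<\delta/2 .
\]

In both cases \eqref{eq:inv} is preserved, and a row removed at scale $\delta$ satisfies
\begin{equation}\label{eq:removed}
\kappa^3\delta/40<\rho(i,l)\le\delta .
\end{equation}
This proves the theorem for removed rows.

The first case occurs at most $8\eta^{-1}\log m$ times and the second at most $1+\log_2(R/\eps)$ times. Their sum is less than $T$, so the procedure stops with $\tau_0<\eps$ or $|S|<k$. Let $\delta$ be the final scale. By \eqref{eq:inv}, it is an upper bound on the distance from $i$ to each remaining row. If $\tau_0<\eps$, then $\delta<160\kappa^{-5}\eps$. If $|S|<k$, then \eqref{eq:removed} gives $B(i,\kappa^3\delta/40)\subset S$, and so $\delta<40\kappa^{-3}r_k(i)$.

It remains to add the failure probabilities over all rows and rounds. Since $T\le\Lambda\le k\le m$ and $e^{-\lambda}\le(2mn)^{-20}$, the total is at most
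\[
\bigl(3Tm^2+mT(n+2k+2k^2+3m)\bigr)e^{-\lambda}\le(mn)^{-2}. \qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:noise}}\label{app:noise}
In this appendix $\rho$ means $\rho_2$, $M_j$ is the $j$-th row, and $C$ depends only on $d$. Put
\[
c=\tfrac1{100},\quad D_0=2^{9d},\quad \gamma=c^2/D_0,\quad \theta=\sqrt\gamma/10,\quad \lambda=20\log n,\quad T=2\lceil\log_2n\rceil,\quad \Gamma=C_1\log^3n .
\]
We may assume $2\eps\le\theta$, since otherwise the claim is trivial. The sample size condition and $p\le1$ give
\begin{equation}\label{eq:size}
np\ge\Gamma\eps^{-2},\qquad np^2\cdot\frac nK\ge\Gamma^2\eps^{-4},\qquad \frac nK\ge\sqrt\Gamma .
\end{equation}
If $c\delta\ge\eps$, nine doublings give
\begin{equation}\label{eq:dbl}
|B(j,c\delta)|\ge|B(j,5\delta)|/D_0 .
\end{equation}

Hold out each of the $n^2$ positions independently with probability $1/2$. Steps 1--3 use only the other positions, which are observed independently with probability $p/2$. In those steps we write $p$ for this rate, which changes \eqref{eq:size} only by constants. Assign the columns independently and uniformly to $T$ batches.

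Starting from $\delta=1$ and $S_i=[n]$, we maintain for all $i$
\begin{equation}\label{eq:inv2}
B(i,c\delta)\subset S_i\subset B(i,\delta).
\end{equation}
While $\theta\delta\ge2\eps$, we use two new batches to replace $\delta$ by $\delta/2$. There are enough batches because $\eps\ge n^{-1/2}$. Fix $i$ and put $V=\bigcup_{j\in S_i}S_j$. Then $V\subset B(i,2\delta)$ and $s:=|V|\ge n/K$.

\paragraph{Step 1: the empirical Gram matrix.}
For a new batch $\cB$ and distinct $j,l\in V$, let
\[
Z_{jl}=\frac{T}{np^2}\sum_{a\in\cB}\omega_{ja}\omega_{la}Y_{ja}Y_{la},\qquad Z_{jj}=0 .
\]
For the analysis put $x_{ja}=\omega_{ja}Y_{ja}/p-M_{ia}$ and $\mu_{ja}=\E x_{ja}=M_{ja}-M_{ia}$. Expanding the products gives, for some random numbers $\psi_j$ and all $j\ne l$,
\begin{equation}\label{eq:gram}
Z_{jl}=-\tfrac12\rho(j,l)^2+\psi_j+\psi_l+E_{jl},\qquad E_{jl}=\frac Tn\sum_{a\in\cB}x_{ja}x_{la}-\frac1n\sum_{a=1}^n\mu_{ja}\mu_{la}.
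\end{equation}
Set $E_{jj}=0$. Let $Q_1\ge1$ and $\zeta>0$ be constants depending only on $d$. We claim that, for large $C_1$,
\begin{equation}\label{eq:conc}
\|E\|\le\zeta\delta^2s,\qquad |(E\pi)_j|\le\zeta\delta^2 .
\end{equation}
Here $\pi$ is any probability vector on $V$ that is chosen without the observations in $\cB$ and satisfies $\pi_j=0$ and $\max_l\pi_l\le2Q_1/s$. For a typical assignment of columns, each inequality fails with probability at most $3ne^{-\lambda}$.

First replace $x$ by $\mu$ in the definition of $E_{jl}$. As a function of the assignment of columns, the result is a sum of independent centered terms bounded by $T/n$, with total variance at most $T\rho(i,j)^2/n$. By Bernstein's inequality it is at most $C(\rho(i,j)\sqrt{T\lambda/n}+T\lambda/n)$ in absolute value for all triples $(i,j,l)$ and all batches, except with probability $2Tn^3e^{-\lambda}$. For $j\in V$ this bound is at most $\zeta\delta^2/2$, by \eqref{eq:size}. Condition on such an assignment.

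The rest of $E$ is $(T/n)\sum_{a\in\cB}W_a$, where $W_a$ is the off-diagonal part of $x_ax_a^\top-\mu_a\mu_a^\top$ and $x_a,\mu_a\in\R^V$. Write $x_a=\mu_a+\xi_a$. The coordinates of $\xi_a$ are independent and centered, with variance at most $1/p$. The off-diagonal part of $\xi_a\xi_a^\top$ has a diagonal expected square, with entries at most $s/p^2$. The remaining part of $W_a$ is $\sum_j\xi_{ja}F_j$, with deterministic symmetric matrices $F_j$ of norm at most $|\mu_a|$. Since $\sum_a|\mu_a|^2\le4ns\delta^2$, we may take
\[
v=C\bigl(ns/p^2+ns^2\delta^2/p\bigr)
\]
in Lemma~\ref{lem:bern}. Except with probability $e^{-\lambda}$, column $a$ has at most $C(sp+\lambda)$ observed entries in $V$. As $x_{ja}^2\le1+\omega_{ja}/p^2$, we may take $U=C(s/p+\lambda/p^2)$ and $U_0=Cn^3$. The lemma gives
\[
\frac{T}{ns}\Bigl\|\sum_aW_a\Bigr\|\le CT\Bigl(\frac{\delta\sqrt\lambda}{\sqrt{np}}+\frac{\sqrt\lambda}{\sqrt{np^2s}}+\frac{\lambda}{np}+\frac{\lambda^2}{np^2s}\Bigr)\le\frac{C\delta^2}{\sqrt{C_1}},
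\]
by \eqref{eq:size} and $\eps\le\delta$. This proves the first part of \eqref{eq:conc}.

For the second part, $(W_a\pi)_j=x_{ja}(\pi\cdot x_a)-\mu_{ja}(\pi\cdot\mu_a)$. The two random factors are independent because $\pi_j=0$. The variance is therefore at most
\[
\mu_{ja}^2/p+(\pi\cdot\mu_a)^2/p+2Q_1/(p^2s),
\]
and these bounds sum to at most $Cv/s^2$. Also $|x_{ja}|\le1/p$, and $|\pi\cdot x_a|\le C(1+\lambda/(ps))$ except with probability $e^{-\lambda}$. So $|(W_a\pi)_j|\le CU/s$ on that event. The scalar case of Lemma~\ref{lem:bern} gives the same bound as before, which proves \eqref{eq:conc}.

\paragraph{Step 2: learning the Laplacian.}
Take a maximal subset of $V$ with pairwise distances greater than $\theta\delta$. The balls of radius $\theta\delta/2\ge\eps$ around its points are disjoint subsets of $B(i,3\delta)$. By doubling, each contains at least a fraction $1/Q_0$ of $B(i,3\delta)$, for some $Q_0=Q_0(d)$. Hence $V$ splits into at most $Q_0$ parts of diameter at most $2\theta\delta$. Merge all parts of size less than $\theta^2s/Q_0$ into a largest part. This moves at most $\theta^2s$ rows.

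Let $A^*_{jl}=1/(t-1)$ if $j\ne l$ lie in a common part of size $t$, and $A^*_{jl}=0$ otherwise. All parts have $t\ge2$ by \eqref{eq:size}, and each contributes $2$ to $\|A^*\|_*$. With $Q_1=2Q_0/\theta^2$, the matrix $A^*$ lies in the convex set
\[
\mathcal A=\{A=A^\top:\ A_{jj}=0,\ 0\le A_{jl}\le Q_1/s,\ A\mathbf 1=\mathbf 1,\ \|A\|_*\le Q_1\}.
\]
Since $V$ has diameter at most $4\delta$,
\[
\sum_{j,l}A^*_{jl}\rho(j,l)^2\le4\theta^2\delta^2s+2\theta^2s\cdot16\delta^2=0.36\,\gamma\delta^2s .
\]

Using the first new batch, the algorithm maximizes $\langle A,Z\rangle$ over $\mathcal A$ to within $\gamma\delta^2s/10$. The terms $\psi_j+\psi_l$ in \eqref{eq:gram} contribute the same amount for all $A\in\mathcal A$. The first term contributes $-\tr(M_V^\top(I-A)M_V)/n$, where $M_V$ consists of the rows in $V$. Take $\zeta=\gamma/(10Q_1)$. Then $|\langle A,E\rangle|\le\gamma\delta^2s/10$ on $\mathcal A$, and comparison with $A^*$ gives
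\begin{equation}\label{eq:energy}
\sum_{j,l}A_{jl}\rho(j,l)^2\le(0.36+0.4+0.2)\gamma\delta^2s\le\gamma\delta^2s .
\end{equation}

\paragraph{Step 3: halving the scale.}
Let $j\in S_i$. Then $B(j,c\delta)\subset V\subset B(j,3\delta)$, so $|B(j,c\delta)|\ge s/D_0$ by \eqref{eq:dbl}. By \eqref{eq:energy}, some $j'\in B(j,c\delta)$ has $\sum_lA_{j'l}\rho(j',l)^2\le c^2\delta^2$.

Let $\Pi_j$ consist of the rows of $A$, with coordinates $i$ and $j$ set to zero and then renormalized to sum to one. The mass removed is at most $2Q_1/s\le1/2$, so all entries are at most $2Q_1/s$. For $\pi\in\Pi_j$ put $M_\pi=\sum_l\pi_lM_l$. The vector obtained from row $j'$ has $M_\pi$ within normalized distance $3c\delta$ of $M_j$. In the same way, some $\pi'\in\Pi_j$ has $M_{\pi'}$ within $3c\delta$ of $M_i$.

Compute $Z$ from the second new batch, and keep $j$ in $S_i$ if and only if
\[
\chi(j):=\max_{\pi,\pi'\in\Pi_j}\sum_l(Z_{jl}-Z_{il})(\pi_l-\pi'_l)\ \le\ \delta^2/10 .
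\]
By \eqref{eq:gram} and \eqref{eq:conc}, each of these sums is within $4\zeta\delta^2$ of $\langle M_j-M_i,M_\pi-M_{\pi'}\rangle/n$. Therefore
\[
\rho(i,j)\bigl(\rho(i,j)-6c\delta\bigr)-4\zeta\delta^2\ \le\ \chi(j)\ \le\ 4\delta\rho(i,j)+4\zeta\delta^2 .
\]
Rows with $\rho(i,j)\le c\delta/2$ are kept, and rows with $\rho(i,j)>\delta/2$ are removed. Updating all $S_i$ simultaneously gives \eqref{eq:inv2} at scale $\delta/2$.

\paragraph{Step 4: averaging.}
The final scale satisfies $\eps/\theta\le\delta<2\eps/\theta$, and in particular $c\delta\ge\eps$. Run the same procedure on the columns to obtain sets $S'_a$. Let $O_{ia}$ be the set of held-out positions in $S_i\times S'_a$. With $p$ again the original rate, put
\[
\widehat M_{ia}=\frac1{p|O_{ia}|}\sum_{(j,b)\in O_{ia}}\omega_{jb}Y_{jb},
\]
clipped to $[0,1]$. If any step is undefined, output zero.

A fixed product set with sides $t,t'$ has less than a quarter of its positions held out with probability at most $e^{-tt'/8}$. There are at most $n^{t+t'}$ such sets. By \eqref{eq:size}, a union bound over $t,t'\ge n/K$ shows that $|O_{ia}|\ge|S_i||S'_a|/4$ for all $(i,a)$, except with probability $n^{-2}$.

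Condition on the choice of held-out positions and on Steps 1--3. The held-out observations are independent of both. Before clipping, $\widehat M_{ia}$ has variance at most $4K^2/(n^2p)\le\eps^2$. By Jensen's inequality its squared bias is at most
\[
\frac{8}{|S_i||S'_a|}\sum_{j\in S_i,\ b\in S'_a}\bigl[(M_{jb}-M_{ib})^2+(M_{ib}-M_{ia})^2\bigr].
\]
Sum this over $(i,a)$. The second term contributes at most $8n^2\delta^2$. For the first, note that $b\in S'_a$ implies $a\in B'(b,\delta)$ and, by \eqref{eq:dbl}, $|S'_a|\ge|B'(b,\delta)|/D_0$. Hence $\sum_{a:\,b\in S'_a}1/|S'_a|\le D_0$, and the first term contributes at most $8D_0n^2\delta^2$.

The normalized error is thus at most $C\eps^2$ outside the exceptional events. These events have total probability at most $CTn^4e^{-\lambda}+n^{-2}\le C/n\le C\eps^2$, and on them the normalized error is at most $1$. This proves Theorem~\ref{thm:noise}. \qed

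\begin{thebibliography}{99}\small
\bibitem{air} Z. Li, T. Sun, H. Wang, B. Wang. Adaptive and implicit regularization for matrix completion. arXiv:2110.07557; also arXiv:2208.05640.
\bibitem{cr} E. Cand\`es, B. Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.}, 2009.
\bibitem{arora} S. Arora, N. Cohen, W. Hu, Y. Luo. Implicit regularization in deep matrix factorization. \emph{NeurIPS}, 2019.
\bibitem{cly} J.-F. Cai, X. Lu, J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.
\bibitem{gao} C. Gao, Y. Lu, Z. Ma, H. Zhou. Optimal estimation and completion of matrices with biclustering structures. \emph{JMLR}, 2016.
\bibitem{luo} Y. Luo, C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. arXiv:2308.15728.
\bibitem{kalofolias} V. Kalofolias, X. Bresson, M. Bronstein, P. Vandergheynst. Matrix completion on graphs. arXiv:1408.1717.
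\bibitem{rao} N. Rao, H.-F. Yu, P. Ravikumar, I. Dhillon. Collaborative filtering with graph information: consistency and scalable methods. \emph{NeurIPS}, 2015.
\bibitem{gavish} M. Gavish, R. Coifman. Sampling, denoising and compression of matrices by coherent matrix organization. \emph{Appl. Comput. Harmon. Anal.}, 2012.
\bibitem{mishne} G. Mishne, E. Chi, R. Coifman. Co-manifold learning with missing data. arXiv:1810.06803.
\bibitem{shi} C. Shi, G. Mishne. Learning Cartesian product graphs with Laplacian constraints. arXiv:2402.08105.
\bibitem{lssy} Y. Li, D. Shah, D. Song, C. L. Yu. Nearest neighbors for matrix estimation interpreted as blind regression for latent variable model. \emph{IEEE Trans. Inf. Theory}, 2020.
\bibitem{tsnn} T. Sadhukhan, M. Paul, R. Dwivedi. Two-sided nearest neighbors: an adaptive and minimax optimal procedure for matrix completion. arXiv:2411.12965.
\bibitem{borgs} C. Borgs, J. Chayes, D. Shah, C. L. Yu. Iterative collaborative filtering for sparse matrix estimation. arXiv:1712.00710.
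\bibitem{xu} J. Xu. Rates of convergence of spectral methods for graphon estimation. \emph{ICML}, 2018.
\bibitem{fk} U. Feige, J. Kilian. Heuristics for semirandom graph problems. \emph{J. Comput. Syst. Sci.}, 2001.
\bibitem{gv} O. Gu\'edon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Relat. Fields}, 2016.
\bibitem{pw} J. Peng, Y. Wei. Approximating K-means-type clustering via semidefinite programming. \emph{SIAM J. Optim.}, 2007.
\bibitem{clv} S. Cao, P. Liang, G. Valiant. One-sided matrix completion from two observations per row. \emph{ICML}, 2023.
\bibitem{zznl} H. R. Zhang, Z. Zhang, H. L. Nguyen, G. Lan. One-sided matrix completion from ultra-sparse samples. arXiv:2601.12213.
\bibitem{kl} R. Krauthgamer, J. Lee. Navigating nets: simple algorithms for proximity search. \emph{SODA}, 2004.
\bibitem{lm} A. Liu, A. Moitra. Better algorithms for estimating non-parametric models in crowd-sourcing and rank aggregation. \emph{COLT}, 2020.
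\bibitem{pcv} E. Pilliat, A. Carpentier, N. Verzelen. Optimal permutation estimation in crowdsourcing problems. \emph{Ann. Statist.}, 2023.
\bibitem{zlz} Y. Zhang, E. Levina, J. Zhu. Estimating network edge probabilities by neighbourhood smoothing. \emph{Biometrika}, 2017.
\bibitem{fko} U. Feige, J. H. Kim, E. Ofek. Witnesses for non-satisfiability of dense random 3CNF formulas. \emph{FOCS}, 2006.
\bibitem{bm} B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT}, 2016.
\bibitem{sw} T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.}, 2022.
\bibitem{stone} C. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 1982.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 1963.
\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
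\end{thebibliography}

\noindent\emph{Correction to the first paragraph of the Introduction.} The authors of \cite{air} are Li, Sun, Wang and Wang.

\end{document}
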